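# Local Convergence of the `minvar` Algorithm for Degenerate, Sampled and Non-Piecewise-Linear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `minvar` algorithm fits a continuous piecewise linear (PL) function by alternating local least squares fits with motion of the vertices. Groff, Khargonekar and Koditschek proved that it converges locally when the target is a nondegenerate PL function, is known exactly, and no regularization is used. We show that, with regularization, local convergence holds for every continuous PL target, and that an explicit choice of the regularization makes it quadratic. For $n$ noisy random samples, locally initialized iterates reach an error of order $n^{-1/2}$. For directly available targets uniformly close to a nondegenerate PL function, they converge linearly to an approximation that is locally best up to a constant factor. Finally, we treat smooth targets in a fixed $C^4$ neighborhood of a paraboloid, on arbitrarily fine meshes. In every dimension, for suitably placed boundary vertices, the unregularized iteration has an attracting mesh of size $h$ with convergence factor $1-\Theta(h^2)$. On an equilateral triangle it converges from the uniform mesh.

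## 1 Introduction

This paper extends the convergence theory of `minvar`, an algorithm of Groff, Khargonekar and Koditschek [6] for continuous PL approximation on a moving triangulation. The extensions concern the target function, the form in which it is available, and the regularization of the vertex update.

PL approximants are attractive when a map and its inverse are both needed, as in calibration and robotics, because a PL homeomorphism is inverted by exchanging its domain and codomain vertices. In such problems the target is rarely PL and is usually known through measurements. The convergence theorem in [6, Theorem 1], however, assumes a nondegenerate PL target, direct access to it, and regularization parameter $\lambda=0$. Its authors leave sampled data and noise open. For other targets they conjecture a linear rate, possibly slower on fine triangulations, and propose showing that the limit is a locally best approximation.

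Several neighboring methods have a convergence theory. The scalar precursor of `minvar` is analyzed in [7]. Baines [1] moves the nodes of discontinuous least squares fits, and Tourigny and Baines [13] prove convergence of that iteration to an optimal mesh in one dimension and study its rate. Huang and Kamenski [8] treat mesh motion in general dimension by means of a decreasing energy, a tool we do not have for `minvar`. In statistics, local convergence with noisy samples is known for alternating minimization over maxima of affine functions [5], and for block gradient descent over differences of such maxima with separated slopes [10]. These results concern scalar responses and other parameterizations. They track the dependence on dimension, which we do not. To our knowledge, [6, Theorem 1] is the only previous convergence theorem for multidimensional `minvar`.

We prove three theorems, all for a fixed combinatorial structure.

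- Theorem 1 contains the convergence theorem of [6]. It removes nondegeneracy when $\lambda>0$, and it allows discrete and noisy data. If degeneracy and noise occur together, the guarantee lasts for a finite number of iterations, of order $\lambda n$ for $n$ random samples.
- Theorem 2 proves the conjectured linear rate for all targets uniformly near a nondegenerate PL function. The limit is locally best up to a constant factor, and an example shows that it need not be locally best.
- Theorem 3 concerns smooth targets near a paraboloid. Here the residual is as large as the mesh size times the jumps in slope, so perturbation from a PL target gives no information. We show that the iteration is then a stable explicit scheme for a quasilinear parabolic system, and we find the exact order of the slowdown on fine meshes. The set of admissible targets does not shrink under refinement.

Section 2 sets up triangulations and PL functions, and Section 3 recalls the algorithm. Section 4 states and proves the results. Section 5 gives examples that delimit them. The appendix contains the geometric and analytic facts used in the proofs.

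## 2 Triangulations and Piecewise Linear Functions

Functions map subsets of $\mathbb R^d$ to $\mathbb R^m$, with $m$ arbitrary. The Euclidean norm is $|\cdot|$, and the norm of an affine map is that of its coefficient matrix. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Triangulations

Fix a triangulation, in the sense of [6], of a compact polyhedron $D\subset\mathbb R^d$, with vertices $P^*=(p_i^*)$. A *mesh* $P=(p_i)$ is a placement of the vertices of the same abstract complex. Its $d$-simplices are $S_j(P)$, and $\mathrm{St}(i)$ is the set of indices of those having vertex $i$. Put $\|P-\tilde P\|=\max_i|p_i-\tilde p_i|$.

Let $\mathcal B(r)$ be the set of meshes within distance $r$ of $P^*$ that have the same boundary vertices. Let $S_j^\circ$ be $S_j(P^*)$ shrunk by the factor $1/2$ about its centroid. By Claim 1 we can fix $r_0>0$ such that every $P\in\mathcal B(r_0)$ triangulates $D$ and has $S_j^\circ\subset\operatorname{int}S_j(P)$.

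### 2.2 Piecewise linear functions

A function is *PL on $P$* if it is continuous and is affine on each $S_j(P)$. Given affine maps $L_j(x)=A_jx+b_j$ and a vertex $i$, let bars denote averages over $j\in\mathrm{St}(i)$, and put
$$\operatorname{var}_i(x)=\overline{|L_j(x)-\bar L(x)|^2}=x^TH_ix+2\xi_i^Tx+\text{const},\qquad H_i=\overline{(A_j-\bar A)^T(A_j-\bar A)} .$$

Let $f^*$ be PL on $P^*$, with pieces $L_j^*$ and matrices $H_i^*$. Put $K_i=\ker H_i^*$ at interior vertices and $K_i=\{0\}$ at boundary vertices. The pieces $L_j^*$, $j\in\mathrm{St}(i)$, all agree on $p_i^*+K_i$. As in [6], $f^*$ is *nondegenerate* if every $K_i$ is zero. Inserting a redundant vertex into a simplex, for example, makes $f^*$ degenerate.

Let $\hat p_i$ be the orthogonal projection of $p_i$ onto $p_i^*+K_i$. The error of a mesh will be measured by
$$e(P)=\|P-\hat P\| .$$
Let $\sigma$ be the least positive eigenvalue of the $H_i^*$ at interior vertices, with $\sigma=1$ if there is none. For $\lambda\ge0$ put
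$$\theta=\frac{\lambda}{\lambda+\sigma},\qquad \vartheta=\frac{1+\theta}2 .$$

### 2.3 Uniform subdivisions

For smooth targets we use the Coxeter triangulation of type $\tilde A_d$; see [9, Chapter 4]. Put $\ell=d+1$ and identify $\mathbb R^d$ with $V=\{x\in\mathbb R^\ell:\sum_a x_a=0\}$. Let $N\ge\ell$ be an integer and $h=1/N$. The hyperplanes $x_a-x_b\in h\mathbb Z$ triangulate $V$. They induce a triangulation $\mathcal T_N$ of the simplex
$$D_0=\{x\in V:x_1\ge\dots\ge x_\ell\ge x_1-1\}.$$
For $d=2$ this is an equilateral triangle cut into $N^2$ equilateral triangles. Let $Z$ be the set of interior vertices of $\mathcal T_N$.

For each nonempty proper subset $I$ of $\{1,\dots,\ell\}$, let $v_I$ be the projection of its indicator vector onto $V$. Thus $v_{I^c}=-v_I$. The $v_I$ generate a lattice $\Lambda$, and the triangulation of $V$ has vertex set $h\Lambda$. The simplices at a vertex $x$ are $x+h\operatorname{conv}(0,v_I:I\in\pi)$, where $\pi$ runs over the chains $I_1\subsetneq\dots\subsetneq I_d$.

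Let $X$ be the space of functions $h\Lambda\to V$ that are periodic under $\ell\Lambda$ and have mean zero. Write $\|w\|_r^r=h^d\sum_x|w(x)|^r$, summing over one period, and let $\langle\cdot,\cdot\rangle$ be the inner product for $r=2$. Define
$$\partial_Iw(x)=\frac{w(x+hv_I)-w(x)}h,\quad \nabla w=(\partial_Iw)_I,\quad\nabla^2w=(\partial_I\partial_Jw)_{I,J},$$
and let $\Delta_Iw=(\partial_Iw+\partial_{I^c}w)/h=-\partial_{I^c}\partial_Iw$ be the centered second difference.

The reflections in the facets of $D_0$ generate a group that acts simply transitively on the copies of $D_0$ tiling $V$. This group preserves the triangulation and contains the translations by $\ell\Lambda$. We identify a function $Z\to V$ with its odd extension under the group, which vanishes on $\partial D_0$. Such functions form a subspace $X_0\subset X$.

## 3 The `minvar` Algorithm

We describe data by a probability measure $\nu$ on $D\times\mathbb R^m$ with finite second moments, and we write $\mu$ for its marginal on $D$. A finite data set corresponds to its empirical measure. A function $f$ is *directly available* if $x$ is uniform on the domain and $y=f(x)$. One iteration from the mesh $P$ proceeds as follows.

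1. Assign each $x\in D$ to the simplex of least index that contains it.
2. Compute the least squares affine fit $L_j$ to the data assigned to $S_j(P)$.
3. Move each interior vertex to the minimizer $p_i'$ of $\operatorname{var}_i(x)+\lambda|x-p_i|^2$, so that
$$(H_i+\lambda\,\mathrm{Id})\,p_i'=\lambda p_i-\xi_i. \tag{1}$$
Boundary vertices stay fixed.
4. Let $f'$ be the function that is PL on $P'$ and has the value $\bar L(p_i')$ at each $p_i'$.

The variance is normalized as in the closed form update of [6]. We write $P'=\Phi_\lambda(P)$ and denote the iterates by $P^{(k)}$ and $f^{(k)}$.

We also consider the *residual rule*, which at each iteration sets
$$\lambda=\max_{i\text{ interior}}\operatorname{var}_i(p_i)^{1/2} \tag{2}$$
and leaves the mesh unchanged if this number is zero. Tying the regularization to the residual is an idea from the Levenberg–Marquardt method for nonisolated solutions [4, 15].

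Call a union of relatively open faces of a $d$-simplex a *cell*. Step 1 partitions $D$ into cells. We measure the quality of the data, relative to $f^*$, by numbers $a_1,a_2>0$ and $\omega,\eta\ge0$ such that

- **(D1)** $\int_{S_j^\circ}(1,x)(1,x)^T\,d\mu\succeq a_1\mathrm{Id}$ for every $j$;
- **(D2)** for every $t\ge0$, the closed $t$-neighborhood of any hyperplane has $\mu$-measure at most $a_2t+\omega$;
- **(D3)** $\big\|\int_{\{x\in B\}}(1,x)(y-f^*(x))^T\,d\nu\big\|\le\eta$ for every cell $B$.

A directly available $f$ satisfies these conditions with $\omega=0$ and $\eta=C\|f-f^*\|_{L^1}$. All $L^r$ norms on $D$ refer to normalized Lebesgue measure.

## 4 Local Convergence Proofs for the `minvar` Algorithm

The first theorem applies to every continuous PL target.

**Theorem 1.** *Let $f^*$ be PL on $P^*$ and let the data satisfy (D1)–(D3). There are $c,C$, depending only on $f^*$, its triangulation, $a_1$ and $a_2$, such that the following hold whenever $P^{(0)}\in\mathcal B(\epsilon)$ and $\epsilon,\omega,\eta\le c$.*

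*(a) Fix $\lambda\ge0$. If $f^*$ is degenerate, assume $\lambda>0$ and $\epsilon^2\le c\lambda$. Let $k^*=c\lambda/\eta^2$ if $f^*$ is degenerate and $\eta>0$, and let $k^*=\infty$ otherwise. Then for $1\le k\le k^*$ the mesh $P^{(k)}$ triangulates $D$ and*
$$\|f^{(k)}-f^*\|_\infty\le C(\vartheta^k\epsilon+\eta).$$
*If $\eta=0$, the meshes converge to a triangulation on which $f^*$ is PL.*

*(b) Let $\omega=\eta=0$. Use the residual rule (2), or use $\lambda=0$ with $f^*$ nondegenerate. Then the meshes are triangulations converging to one on which $f^*$ is PL, and $\|f^{(k)}-f^*\|_\infty\le(C\epsilon)^{2^k}$ for $k\ge1$.*

*Proof.* Proposition 1 keeps the meshes in $\mathcal B(r_0)$ and bounds $e(P^{(k)})$. Estimates (7) and (9) convert these bounds into the stated bounds on $f^{(k)}-f^*$. When $\eta=0$, Proposition 1 gives a limit mesh with $e=0$, and Claim 2 applies to it. ∎

The case $\lambda=0$ of part (b) is the convergence theorem of [6]. The estimate in (a) holds for all admissible initial meshes at once, so one sample may be reused in every iteration.

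**Corollary 1.** *Let the data be $n$ independent copies of $(x,y)$. Suppose that $x$ has a density on $D$ bounded above and away from zero, that $\mathbb E[y\mid x]=f^*(x)$, and that $\mathbb E|y-f^*(x)|^2\le\tau^2$. Let $0<\alpha<1$ and $n\ge C(1+\tau^2)/\alpha^2$. Then, with probability at least $1-\alpha$, Theorem 1(a) applies with*
$$\eta=\frac{C\tau}{\alpha\sqrt n}.$$
*The constants depend only on $f^*$, its triangulation and the density bounds. If also $\tau=0$, $\lambda=0$ and $f^*$ is nondegenerate, then $f^{(k)}=f^*$ after finitely many iterations.*

*Proof.* Cells and slabs are Boolean combinations of boundedly many half-spaces, so they form a Vapnik–Chervonenkis class. For such a class and a fixed square integrable $\psi(x,y)$, the expected supremum over $B$ of the deviation of the sample mean of $\psi 1_{\{x\in B\}}$ from its expectation is at most $C(\mathbb E\psi^2/n)^{1/2}$ [14, Theorems 2.6.7 and 2.14.1]. Apply this to the entries of $(1,x)(1,x)^T$ and $(1,x)(y-f^*(x))^T$. Markov's inequality gives (D1)–(D3) with fixed $a_1,a_2$, with $\omega=C/(\alpha\sqrt n)$, and with the stated $\eta$.

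In the last case $P^{(k)}\to P^*$. Almost surely no sample lies on a facet of $P^*$, so eventually every sample is assigned as it is for $P^*$. The fits are then exact, and the next iterate is $f^*$. ∎

The second theorem gives convergence, and not only an error bound, for targets that are not PL.

**Theorem 2.** *Let $f^*$ be nondegenerate. There are $r_1,c,C>0$, depending only on $f^*$ and its triangulation, with the following property. Let $f$ be measurable and directly available, with $\|f-f^*\|_\infty\le\delta\le c$. Then for every $\lambda\ge0$ and $P^{(0)}\in\mathcal B(r_1)$, the iterates converge to a mesh $P^\infty$ and, uniformly, to a PL function $f^\infty$. Neither limit depends on $\lambda$ or $P^{(0)}$. The distances $d_k=\|P^{(k)}-P^\infty\|$ satisfy*
$$d_{k+1}\le\big[\theta+C(1-\theta)(\delta+d_k)\big]d_k. \tag{3}$$
*For $1\le r\le\infty$,*
$$\|f-f^\infty\|_{L^r}\le C\inf\{\|f-g\|_{L^r}: g\text{ is PL on a mesh in }\mathcal B(r_1)\}. \tag{4}$$

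*Proof.* Convergence and (3) follow from Proposition 2. In (4) we may restrict to $g$ with $\|f-g\|_{L^r}\le\delta$, since $f^*$ is a competitor. For such $g$, use (11) and the triangle inequality. ∎

In the third theorem the target stays fixed while the mesh is refined.

**Theorem 3.** *There are $c,C$, depending only on $d$ and $m$, with the following property. Let*
$$f(x)=\tfrac12|x|^2y_0+\varphi(x)$$
*be directly available, where $y_0\in\mathbb R^m$ is a unit vector and the derivatives of $\varphi\in C^4(V;\mathbb R^m)$ of orders $2$, $3$ and $4$ are bounded by $\delta\le c$. Let $\lambda=0$ and $N\ge d+1$.*

*(a) The map $\Phi_0$ has a fixed point $P^\infty$ that is a triangulation with the combinatorial structure of $\mathcal T_N$. Its vertices, including those on the boundary, are within $C\delta$ of those of $\mathcal T_N$, and its edge vectors are within $C\delta/N$ of those of $\mathcal T_N$. The Jacobian of $\Phi_0$ with respect to the interior vertices at $P^\infty$ has spectral radius $\varrho_N$ satisfying*
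$$1-C/N^2\le\varrho_N\le1-c/N^2. \tag{5}$$
*Hence `minvar` converges linearly to $P^\infty$ from every sufficiently close mesh with the same boundary vertices. The limit function is within $C/N^2$ of $f$ on its domain.*

*(b) If $d=2$, then $P^\infty$ can be chosen with the boundary vertices of $\mathcal T_N$. Starting from $P^{(0)}=\mathcal T_N$, every iterate triangulates $D_0$, and for $k\ge1$*
$$\|P^{(k)}-P^\infty\|\le C\delta(1-c/N^2)^k,\qquad\|f^{(k)}-f\|_\infty\le C/N^2. \tag{6}$$

*Proof.* Proposition 3 provides the fixed point, and in case (b) the iterates, in the form $x+u(x)$ with $\|\nabla^2u\|_s\le C\delta$. By Claim 3, $\|u\|_\infty+\|\nabla u\|_\infty\le C\delta$. The PL interpolant of $u$ thus has a small Lipschitz constant, so these meshes are triangulations. In case (b) they triangulate $D_0$, by the argument of Claim 1. Lemma 5 gives (5), and (17) with Claim 3 gives the first bound in (6).

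The simplices have diameter $O(h)$ and uniformly regular shape. Hence each fit adjacent to a vertex $p$ differs from the first order Taylor polynomial of $f$ at $p$ by $O(h^2)$ within distance $O(h)$ of $p$. By Lemma 4 a step moves $p$ by $O(h)$. The new vertex values therefore differ from those of $f$ by $O(h^2)$. The interpolation error is also $O(h^2)$, which proves the error bounds. ∎

The affine part of $\varphi$ is unrestricted, so for $m=d$ the theorem covers an open set of invertible maps of $D_0$. Also, $\Phi_0$ commutes with affine changes of the domain and is unchanged when $f$ is multiplied by a nonzero constant. By rescaling, part (b) applies to any scalar $C^4$ function near a point where its Hessian is definite. It holds on every sufficiently small triangle about that point that is equilateral in the metric of this Hessian, and the admissible size does not depend on $N$.

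The proofs follow two lines. Lemmas 1 and 2 treat the two stages of an iteration separately, as in [6], but distinguish motion across the spaces $K_i$ from motion along them. The first kind contracts, and the second is of higher order. Lemmas 3–5 concern smooth targets. Symmetry shows that the linearized iteration is governed by a graph Laplacian with positive definite matrix weights, and it makes the remaining terms small uniformly in $h$.

### 4.1 Lemmas and Propositions

The first lemma bounds the error of the least squares stage.

**Lemma 1.** *Assume (D1)–(D3). For $P\in\mathcal B(r_0)$ and $e=e(P)$, we have $|f^*-L_j^*|\le Ce$ on $S_j(P)$, and*
$$\|L_j-L_j^*\|\le C(e^2+\omega e+\eta). \tag{7}$$

The second lemma treats the vertex update. Its constants do not depend on $\lambda$.

**Lemma 2.** *Let $P\in\mathcal B(r_0)$, $e=e(P)$, and $\|L_j-L_j^*\|\le\Delta\le c$ for all $j$. If $f^*$ is degenerate, assume $\lambda>0$ and $\Delta(e+\Delta)\le\lambda$. Then*
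$$e(P')\le\theta e+C(1-\theta)\Delta,\qquad\|\hat P'-\hat P\|\le C\Delta(e+\Delta)/\lambda, \tag{8}$$
*where the second bound is replaced by $\hat P'=\hat P$ if $f^*$ is nondegenerate. If $P'\in\mathcal B(r_0)$, then*
$$\|f'-f^*\|_\infty\le C(\Delta+e(P')). \tag{9}$$

Iterating these lemmas gives the first proposition. The second compares the updates of two different meshes.

**Proposition 1.** *Write $e_k=e(P^{(k)})$. Under the hypotheses of Theorem 1(a), $P^{(k)}\in\mathcal B(r_0)$ and $e_k\le\vartheta^k\epsilon+C\eta$ for $k\le k^*$. Under those of Theorem 1(b), $P^{(k)}\in\mathcal B(r_0)$ and $e_{k+1}\le Ce_k^2$ for all $k$. In either case, if $\eta=0$, the meshes converge and $e_k\to0$.*

**Proposition 2.** *Under the hypotheses of Theorem 2, $\Phi_\lambda$ is a contraction of $\mathcal B(r_1)$. For $P,\tilde P\in\mathcal B(\varrho)$ with $\varrho\le r_1$,*
$$\|\Phi_\lambda(P)-\Phi_\lambda(\tilde P)\|\le\big[\theta+C(1-\theta)(\varrho+\delta)\big]\|P-\tilde P\|. \tag{10}$$
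*The fixed point $P^\infty$ lies in $\mathcal B(C\delta)$ and does not depend on $\lambda$, and $f^{(k)}$ converges uniformly to the function $f^\infty$ computed from $P^\infty$. If $g$ is PL on a mesh in $\mathcal B(r_1)$ and $\|f-g\|_{L^1}\le\delta$, then*
$$\|f^\infty-g\|_\infty\le C\|f-g\|_{L^1}. \tag{11}$$

The remaining statements use the setting of Theorem 3. For $p\in V$ and $|t|\le1$ put
$$g_{p,t}(y)=\int_0^1(1-r)\,f''(p+rty)(y,y)\,dr.$$
For $z=(z_I)$ near $v=(v_I)$, fit $g_{p,t}$ on each simplex $\operatorname{conv}(0,z_I:I\in\pi)$, and let $G(z,p,t)$ minimize the variance of these fits. By Taylor's formula, $f(p+hy)$ and $h^2g_{p,h}(y)$ differ by an affine function of $y$, which does not affect the variance. So, on the mesh with vertices $x+u(x)$, one iteration is
$$u\mapsto u+h^2F(u),\qquad F(u)(x)=h^{-1}G\big(v+\nabla u(x),\,x+u(x),\,h\big)\quad(x\in Z). \tag{12}$$
We regard $F$ as a map from a subset of $X$ into $X_0$. The next lemma computes its linearization for the paraboloid.

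**Lemma 3.** *Let $\varphi=0$. The variance at $z=v$ has a positive definite quadratic part. The matrices $W_I=\partial G/\partial z_I$ at $z=v$ are symmetric and positive definite, with*
$$W_{I^c}=W_I,\qquad\sum_IW_I=\frac{(d+1)^2}{(d+2)(d+3)}\,\mathrm{Id}.$$
*If $d=2$, then $W_I=(3\,\mathrm{Id}+2R_I)/40$, where $R_I$ is the reflection in the line spanned by $v_I$.*

Define $\mathcal A:X\to X_0$ by
$$\mathcal Aw=-h^{-1}\sum_IW_I\partial_Iw=-\tfrac12\sum_IW_I\Delta_Iw\quad\text{on }Z.$$
On $X_0$, summation by parts shows that $\mathcal A$ is symmetric and that $\|w\|_{\mathcal A}=\langle\mathcal Aw,w\rangle^{1/2}$ is equivalent to $\|\nabla w\|_2$, uniformly in $h$. The Poincaré inequality and the bound $(a-b)^TW_I(a-b)\le2a^TW_Ia+2b^TW_Ib$ give
$$c\,\mathrm{Id}\preceq\mathcal A\preceq\Gamma h^{-2}\,\mathrm{Id}\ \text{ on }X_0,\qquad\Gamma=\frac{2(d+1)^2}{(d+2)(d+3)}<2. \tag{13}$$
The strict inequality $\Gamma<2$ is the reason no regularization is needed.

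Let $s>\max(d,2)$ be the exponent in Claim 5, and put
$$\mathcal U=\{u\in X:\|\nabla^2u\|_s\le\epsilon_0\}.$$
We choose $\epsilon_0$ small, and then take $\delta$ small compared with $\epsilon_0$. The constants below do not depend on $\epsilon_0$, $\delta$ or $N$.

**Lemma 4.** *The map $F$ is $C^1$ on $\mathcal U$, and $|F(u)|\le C/h$ there. The function $F(0)$ is the restriction to $Z$ of a function on $V$ with supremum and Lipschitz constant at most $C\delta$. Moreover $F'(u)=-\mathcal A+E(u)$, where*
$$\|E(u)w\|_r\le C\epsilon_0\|\nabla^2w\|_r\qquad(w\in X,\ r\in\{2,s\}), \tag{14}$$
$$|\langle E(u)w,w'\rangle|\le C\epsilon_0\|w\|_{\mathcal A}\|w'\|_{\mathcal A}\qquad(w,w'\in X_0). \tag{15}$$

**Lemma 5.** *Let $E$ be an average of operators $E(u)$ with $u\in\mathcal U$, and let $M=\mathrm{Id}-h^2(\mathcal A-E)$ on $X_0$. Then*
$$\|Mw\|_2\le(1-ch^2)\|w\|_2, \tag{16}$$
*and the spectral radius of $M$ is at least $1-Ch^2$. If $d=2$, (16) also holds in the norm $\|\cdot\|_{\mathcal A}$.*

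The last proposition constructs the fixed point and, in the plane, keeps the whole trajectory inside $\mathcal U$.

**Proposition 3.** *There is $u_\infty\in X$ with $F(u_\infty)=0$ and $\|\nabla^2u_\infty\|_s\le C\delta$. If $d=2$, one can take $u_\infty\in X_0$, and the iterates of (12) from $u_0=0$ stay in $\mathcal U$ and satisfy*
$$\|\nabla^2(u_k-u_\infty)\|_s\le C\delta(1-ch^2)^k. \tag{17}$$

### 4.2 Proofs of Lemmas and Propositions

*Proof of Lemma 1.* Since $\hat P\in\mathcal B(r_0)$, Claim 2 gives $f^*=L_j^*$ on $S_j(\hat P)$. Claim 1, applied to $P$ and $\hat P$, gives $|f^*-L_j^*|\le Ce$ on $S_j(P)$. It also shows that, within $S_j(P)$, this difference vanishes outside the $e$-neighborhoods of $d+1$ hyperplanes.

Let $B$ be the cell assigned to $S_j(P)$. The coefficients of $L_j-L_j^*$ solve the normal equations with right side
$$\int_{\{x\in B\}}(1,x)(y-f^*(x))^Td\nu+\int_B(1,x)(f^*-L_j^*)^Td\mu .$$
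By (D3) and (D2), this has norm at most $\eta+Ce(e+\omega)$. By (D1), the matrix of the normal equations is at least $a_1\mathrm{Id}$. ∎

*Proof of Lemma 2.* Fix an interior vertex and drop its index. Let $\rho(x)$ be the vector obtained by stacking $|\mathrm{St}|^{-1/2}(L_j(x)-\bar L(x))$, and let $B$ be its linear part. Then $\operatorname{var}=|\rho|^2$ and $H=B^TB$. Define $\rho^*$ and $B^*$ in the same way from the $L_j^*$. The update is unique, because either $\lambda>0$ or $H\succeq(\sigma-C\Delta)\mathrm{Id}$.

Let $\Pi$ be the orthogonal projection onto $K^\perp$, and put $z=p-\hat p$ and $w=p'-\hat p$. Then $\Pi w=p'-\hat p'$ and $(\mathrm{Id}-\Pi)w=\hat p'-\hat p$. Optimality of $p'$ and the identity $\rho^*(\hat p)=0$ give
$$\lambda(w-z)+B^T\rho(p')=0,\qquad|\rho(p')|\le|\rho(p)|\le C(e+\Delta). \tag{18}$$
Since $B^*$ vanishes on $K$, we have $\|(\mathrm{Id}-\Pi)B^T\|\le C\Delta$. Projecting (18) onto $K$ yields
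$$\lambda|(\mathrm{Id}-\Pi)w|\le C\Delta(e+\Delta).$$
This is the second bound in (8). By hypothesis it also gives $|(\mathrm{Id}-\Pi)w|\le C$.

Next, $B^T\rho(p')=H^*w+O(\Delta(1+|w|))$. Projecting (18) onto $K^\perp$ yields
$$(\lambda+\sigma)|\Pi w|\le\lambda|z|+C\Delta(1+|w|).$$
For small $\Delta$ this first implies $|w|\le C$. It then implies the first bound in (8), since $1/(\lambda+\sigma)=(1-\theta)/\sigma$.

Finally, the pieces of $f^*$ at any vertex $i$ agree at $\hat p_i'$. Hence $|\bar L(p_i')-L_j^*(p_i')|\le C(\Delta+e(P'))$ for $j\in\mathrm{St}(i)$. By convexity, $f'-L_j^*$ obeys the same bound on $S_j(P')$. The first assertion of Lemma 1 now gives (9). ∎

*Proof of Proposition 1.* In case (a) we use induction on $k$. Let $\Delta_k$ be the right side of (7) at step $k$. As long as $e_k$ and $\omega$ are small, (8) gives
$$e_{k+1}\le\theta e_k+(1-\theta)(e_k/2+C_1\eta)=\vartheta e_k+2C_1(1-\vartheta)\eta .$$
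Thus $e_k\le\vartheta^k\epsilon+2C_1\eta$, which keeps $e_k$ small. For nondegenerate $f^*$ this closes the induction, because $\hat P^{(k)}=P^*$.

For degenerate $f^*$ we have $\Delta_k(e_k+\Delta_k)\le C(\vartheta^k\epsilon^2+\eta^2)$. This is at most $\lambda$, as Lemma 2 requires, because $\epsilon^2\le c\lambda$ and because $k^*\ge1$ forces $\eta^2\le c\lambda$. Since $1/(1-\vartheta)=2(\lambda+\sigma)/\sigma$,
$$\sum_{l<k}\|\hat P^{(l+1)}-\hat P^{(l)}\|\le C\Big(\epsilon^2+\frac{\epsilon^2}\lambda+\frac{k\eta^2}\lambda\Big).$$
For $k\le k^*$ and small $c$, this sum plus $\epsilon+e_k$ is less than $r_0$. Hence $P^{(k)}\in\mathcal B(r_0)$, and the induction closes. If $\eta=0$, the series converges and $e_k\to0$, so the meshes converge.

In case (b), $\Delta_k=Ce_k^2$. For $\lambda=0$ the assertion follows at once from (8). Under the residual rule,
$$\lambda=\max_i|B_i^*(p_i-\hat p_i)|+O(e_k^2),$$
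so $ce_k\le\lambda\le Ce_k$. If $e_k=0$, the mesh stays fixed and the fits are exact. Otherwise Lemma 2 applies with $\theta\le Ce_k$, and it gives $e_{k+1}+\|\hat P^{(k+1)}-\hat P^{(k)}\|\le Ce_k^2$. For small $\epsilon$ these quantities have sum $O(\epsilon^2)$, which proves the remaining assertions. ∎

*Proof of Proposition 2.* Here $e(P)=\|P-P^*\|$. Lemmas 1 and 2 give
$$e(\Phi_\lambda(P))\le\theta e(P)+C(1-\theta)(e(P)^2+\delta). \tag{19}$$
Choosing first $r_1$ and then $c$ small makes $\mathcal B(r_1)$ invariant.

Let $L$ and $\tilde L$ be the fits on $S=S_j(P)$ and $\tilde S=S_j(\tilde P)$. The normal equations give
$$\int_{\tilde S}(1,x)(\tilde L-L)^Tdx=\Big(\int_{\tilde S}-\int_S\Big)(1,x)(f-L)^Tdx .$$
By Lemma 1, $|f-L|\le C(\varrho+\delta)$ on $S\cup\tilde S$. By Claim 1, the symmetric difference of $S$ and $\tilde S$ has volume at most $C\|P-\tilde P\|$. Hence
$$\|L-\tilde L\|\le C(\varrho+\delta)\|P-\tilde P\|, \tag{20}$$
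and the same bound holds for $H_i-\tilde H_i$ and $\xi_i-\tilde\xi_i$. Subtracting the two instances of (1) gives
$$(H_i+\lambda\,\mathrm{Id})(p_i'-\tilde p_i')=\lambda(p_i-\tilde p_i)-(\xi_i-\tilde\xi_i)-(H_i-\tilde H_i)\tilde p_i' .$$
The Lipschitz constant of $\Phi_\lambda$ on $\mathcal B(\varrho)$ is therefore at most
$$\frac{\lambda+C(\varrho+\delta)}{\lambda+\sigma-C(\varrho+\delta)} .$$
This proves (10). For small $r_1$ and $c$ the factor in (10) is at most $\vartheta$.

The fixed point equations $H_ip_i+\xi_i=0$ do not involve $\lambda$, and (19) places their solution in $\mathcal B(C\delta)$. Uniform convergence of $f^{(k)}$ follows from (20) and Claim 1.

Now let $g$ be PL on $\tilde P$, and put $\beta=\|f-g\|_{L^1}\le\delta$. The fits on $\tilde P$ are within $C\beta$ of the pieces of $g$, so those pieces are bounded. They agree at each vertex, so $\|\Phi_0(\tilde P)-\tilde P\|\le C\beta$. Since $\Phi_0$ contracts by the factor $1/2$, we get $\|P^\infty-\tilde P\|\le C\beta$. By (20), the fits on $P^\infty$ are also within $C\beta$ of the pieces of $g$. The vertex values of $f^\infty$ and $g$ thus differ by at most $C\beta$, and Claim 1 gives (11). ∎

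*Proof of Lemma 3.* We may take $g_{p,t}(y)=|y|^2/2$. Consider a simplex with vertices $0,z_1,\dots,z_d$, and let $\alpha_0,\dots,\alpha_d$ be the barycentric coordinates of a uniform random point in it. Then
$$\mathbb E\,\alpha_a\alpha_b=\frac{1+\delta_{ab}}{(d+1)(d+2)},\qquad\mathbb E\,\alpha_0\alpha_a\alpha_b=\frac{1+\delta_{ab}}{(d+1)(d+2)(d+3)},$$
the second formula holding for $a,b\ne0$. By the first formula, the fit $L$ of a function $g$ has $L(0)=(d+1)\,\mathbb E[((d+2)\alpha_0-1)g]$. With $\gamma=1/((d+2)(d+3))$, it follows that
$$L(0)=-\frac\gamma2\Big(\sum_b|z_b|^2+\Big|\sum_bz_b\Big|^2\Big). \tag{21}$$

Now let $z=v$, and let $\bar v_\pi$ be the centroid of the simplex $\pi$. Number its vertices $0,\dots,d$ along the chain. The squared distance between vertices $a$ and $b$ is $|a-b|(\ell-|a-b|)/\ell$, so cyclic permutation of the vertices is an isometry. The fit of $|y-\bar v_\pi|^2$ is therefore constant, and the fit $L_\pi$ of $|y|^2/2$ has gradient $\bar v_\pi$.

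From here on $\mathbb E$ and $\mathbb P$ refer to a uniformly chosen chain $\pi$. The $\bar v_\pi$ are the coordinate permutations of $\big((\ell+1-2a)/(2\ell)\big)_{a=1}^\ell$, and $I\in\pi$ means that the $|I|$ largest coordinates lie in $I$. Hence
$$\mathbb E\,\bar v_\pi=0,\qquad\mathbb E\,\bar v_\pi\bar v_\pi^T=\kappa\,\mathrm{Id}\ \text{ with }\kappa=\frac{\ell+1}{12\ell},\qquad\mathbb E[\bar v_\pi\mid I\in\pi]=\frac{v_I}2 .$$
The quadratic part of the variance is thus $\kappa\,\mathrm{Id}$.

By symmetry, $L_\pi(0)$ does not depend on $\pi$ when $z=v$. Changes in the gradients therefore have no first order effect on the minimizer, and $dG=-\kappa^{-1}\mathbb E[\bar v_\pi\,dL_\pi(0)]$. Differentiating (21) gives
$$W_I=\frac\gamma\kappa\,\mathbb E\big[1_{\{I\in\pi\}}\bar v_\pi(v_I+\ell\bar v_\pi)^T\big]=\frac\gamma\kappa\,\mathbb P(I\in\pi)\Big(\tfrac12v_Iv_I^T+\ell\,\mathbb E[\bar v_\pi\bar v_\pi^T\mid I\in\pi]\Big).$$
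This matrix is symmetric and is unchanged when $I$ is replaced by $I^c$. It is positive definite because the $\bar v_\pi$ with $I\in\pi$ span $V$. Indeed, their differences span the vectors of $V$ supported in $I$ or in $I^c$, and their mean is $v_I/2$. Summing the first expression and using $\sum_{I\in\pi}v_I=\ell\bar v_\pi$ gives $\sum_IW_I=\gamma\ell^2\,\mathrm{Id}$.

For $d=2$ we have $\gamma=1/20$, $\kappa=1/9$, $\mathbb P(I\in\pi)=1/3$ and $|v_I|^2=2/3$. The two relevant centroids are mirror images in the line of $v_I$, with squared components $1/6$ along it and $1/18$ across it. The eigenvalues of $W_I$ are therefore $1/8$ along $v_I$ and $1/40$ across it. ∎

*Proof of Lemma 4.* In barycentric coordinates, the vertex values of each fit are integrals of $g_{p,t}(\sum_b\alpha_bz_b)$ against fixed weights. They are $C^2$ in $(z,p,t)$, and the contribution of $\varphi$ has $C^2$ norm $O(\delta)$. The minimizer $G$ is a rational function of these values and of $z$. By Lemma 3 this function is regular near $z=v$, $\varphi=0$. Consequently, for $z$ in a fixed ball about $v$, the function $G$ is bounded in $C^2$, and each first or second derivative involving $p$ or $t$ is $O(\delta)$. Since $\|\nabla u\|_\infty\le C\epsilon_0$ on $\mathcal U$ by Claim 3, $F$ is $C^1$ there and $|F|\le C/h$.

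Call $z$ *odd* if $z_{I^c}=-z_I$ for all $I$. For odd $z$ the star is centrally symmetric. As $g_{p,0}$ is even, the variance is then even, so
$$G(z,p,0)=0\quad\text{for odd }z. \tag{22}$$
Taking $z=v$ and integrating in $t$ proves the assertion about $F(0)$.

Write $G_I$ and $G_p$ for the partial derivatives in $z_I$ and $p$. Differentiating (22) shows that $G_I-G_{I^c}$ and $G_p$ vanish when $z$ is odd and $t=0$. The point $v+\nabla u(x)$ differs from its odd part by $(h\Delta_Iu(x)/2)_I$. At the argument of $G$ in (12) we therefore have
$$|G_I-G_{I^c}|+|G_p|\le Ch\,b(x),\qquad b=|\nabla^2u|+\delta .$$

Differentiate (12), and put $a_I=(G_I-W_I)/2$. This gives
$$E(u)w=\sum_Ia_I\Delta_Iw+\frac1{2h}\sum_I(G_I-G_{I^c})\partial_Iw+\frac1hG_pw .$$
Here $|a_I|\le C\epsilon_0$, and the last two terms are bounded by $Cb(|\nabla w|+|w|)$. The $C^2$ bounds also give $|\partial_Ja_I(x)|\le Cb(x)$ when $x$ and $x+hv_J$ both lie in $Z$.

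Define $s'$ by $1/s+1/s'=1/2$. Since $\|b\|_s\le C\epsilon_0$, Hölder's inequality gives (14), because by Claim 3
$$\|\nabla w\|_\infty+\|w\|_\infty\le C\|\nabla^2w\|_s,\qquad\|\nabla w\|_{s'}+\|w\|_{s'}\le C\|\nabla^2w\|_2 .$$

For (15), extend $a_I^Tw'$ by zero outside $Z$. Since $w'$ vanishes on $\partial D_0$, on every edge of $\mathcal T_N$ we have
$$|\partial_I(a_I^Tw')|\le C\epsilon_0|\partial_Iw'|+Cb|w'| .$$
Summation by parts in the terms $a_I\Delta_Iw$ then gives
$$|\langle E(u)w,w'\rangle|\le C\epsilon_0\|\nabla w\|_2\|\nabla w'\|_2+C\|b\|_s(\|\nabla w\|_2+\|w\|_2)\|w'\|_{s'} .$$
Claim 3 completes the proof. ∎

*Proof of Lemma 5.* Put $J=\mathcal A-E$. By (15) and (13),
$$\|Jw\|_2^2\le(1+C\epsilon_0)\|w\|_{\mathcal A}\|Jw\|_{\mathcal A}\le(1+C\epsilon_0)\,\Gamma^{1/2}h^{-1}\|w\|_{\mathcal A}\|Jw\|_2 .$$
Since $\Gamma<2$, the number $c_0=2(1-C\epsilon_0)-\Gamma(1+C\epsilon_0)^2$ is bounded away from zero for small $\epsilon_0$. Expanding the square gives
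$$\|Mw\|_2^2\le\|w\|_2^2-c_0h^2\|w\|_{\mathcal A}^2,$$
and (16) follows from (13).

If $d=2$, then (14) and Claim 5 give $\|Ew\|_2\le C\epsilon_0\|\mathcal Aw\|_2$. Hence
$$\|Mw\|_{\mathcal A}^2\le\|w\|_{\mathcal A}^2-2h^2\langle\mathcal Aw,Jw\rangle+\Gamma h^2\|Jw\|_2^2\le\|w\|_{\mathcal A}^2-c_0h^2\|\mathcal Aw\|_2^2 ,$$
and (13) again gives the contraction.

It remains to bound the spectral radius from below. Let $\beta(x)$ be the least barycentric coordinate of $x$ in $D_0$. Testing with $\beta$ times a fixed vector shows that the least eigenvalue $\mu_1$ of $\mathcal A$ is at most $C$. On the span of the eigenvectors with eigenvalue at most $2\mu_1$, we thus have $\|\nabla w\|_2\le C\|w\|_2$. Only boundedly many Fourier modes on the period cell satisfy this inequality. By the min-max principle, the span has bounded dimension.

There is therefore $\varrho\in(\mu_1,2\mu_1)$ at distance at least $c\mu_1$ from the spectrum of $\mathcal A$. On the circle $|\zeta|=\varrho$ we have $\|\mathcal A(\zeta-\mathcal A)^{-1}\|\le C$. By (15), $\|\mathcal A^{-1/2}E\mathcal A^{-1/2}\|\le C\epsilon_0$. For small $\epsilon_0$, it follows that $\zeta-\mathcal A+tE$ is invertible on this circle for all $t\in[0,1]$. By continuity of eigenvalues in $t$, $J$ has an eigenvalue inside the circle. The corresponding eigenvalue of $M$ has modulus at least $1-2\mu_1h^2$. ∎

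*Proof of Proposition 3.* Put $R(u)=F(u)+\mathcal Au$. By Lemma 4,
$$\|R(0)\|_s\le C\delta,\qquad\|R(u)-R(\tilde u)\|_s\le C\epsilon_0\|\nabla^2(u-\tilde u)\|_s\quad(u,\tilde u\in\mathcal U). \tag{23}$$
Let $\mathcal G$ be the right inverse of $\mathcal A$ from Claim 5. Then $u\mapsto\mathcal GR(u)$ is a contraction of $\mathcal U$. Its fixed point satisfies $\mathcal Au_\infty=R(u_\infty)$, that is, $F(u_\infty)=0$, and $\|\nabla^2u_\infty\|_s\le C\delta$. If $d=2$ it lies in $X_0$.

Let $d=2$, and suppose that $u_0,\dots,u_k\in\mathcal U$. Put $\psi_l=F(u_l)$. Integrating $F'$ from $u_l$ to $u_{l+1}$ gives $\psi_{l+1}=M_l\psi_l$ for $l<k$, with $M_l$ as in Lemma 5. Thus $\psi_k=U\psi_0$, where the linear map $U$ has norm at most $(1-ch^2)^k$ for both $\|\cdot\|_2$ and $\|\cdot\|_{\mathcal A}$.

The norm $\|\psi_0\|_{\mathcal A}$ may grow with $N$, because $\psi_0$ need not decay at the boundary. We therefore split $\psi_0$ according to distance from the boundary. Let $\beta$ again be the least barycentric coordinate. For $1\le j\le\lceil\log_2N\rceil$, let $\chi_j$ be the hat function of $\beta$ with support $[2^{-j-1},2^{-j+1}]$ and value $1$ at $2^{-j}$. These functions sum to $1$ on $Z$ and vanish on $\partial D_0$. Each has Lipschitz constant at most $C2^j$ and is nonzero at no more than $C2^{-j}h^{-2}$ vertices. By Lemma 4,
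$$\|\chi_j\psi_0\|_2\le C\delta2^{-j/2},\qquad\|\chi_j\psi_0\|_{\mathcal A}\le C\delta2^{j/2}.$$
Apply the interpolation inequality of Claim 3 to each $U(\chi_j\psi_0)$. Since $s<4$,
$$\|\psi_k\|_s\le C\delta(1-ch^2)^k\sum_j2^{j(1/2-2/s)}\le C\delta(1-ch^2)^k .$$

Now $\mathcal A(u_k-u_\infty)=R(u_k)-R(u_\infty)-\psi_k$, so Claim 5 and (23) give (17) for this $k$. Finally,
$$\|\nabla^2u_{k+1}\|_s\le\|\nabla^2u_k\|_s+h^2\|\nabla^2\psi_k\|_s\le C\delta+C\|\psi_k\|_s\le C\delta\le\epsilon_0 .$$
The constants do not depend on $k$, so the induction closes. ∎

## 5 Examples

Three examples with directly available scalar targets show limits on what the theorems can assert.

**Regularization is needed for degenerate targets.** Let $f^*(x)=\max(x,0)$ on $[-1,2]$, with interior vertices $0$ and $1$. Suppose the current interior vertices are $-\alpha<0<\beta$. With $\lambda=0$, each moves to the intersection of its two adjacent fits, and a direct calculation gives
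$$\alpha'=\frac{2\alpha^2}{3\alpha+\beta},\qquad\beta'=\frac{2\beta^2}{\alpha+3\beta}.$$
Both numbers stay positive, with $\alpha'<2\alpha/3$ and $\beta'<2\beta/3$. Starting from $\beta=1$ and arbitrarily small $\alpha>0$, the middle interval collapses. The meshes do not converge to a triangulation.

**The rate in Theorem 2 has the right order.** Let $f(x)=|x|+\delta x^2$ on $[-1,1]$, with one interior vertex $p$. By symmetry $p=0$ is fixed. There the fits have slopes $\mp(1+\delta)$, and both have residual $\delta/6$ at the origin. Differentiating the normal equations shows that the values of the left and right fits at the origin have $p$-derivatives $2\delta/3$ and $-2\delta/3$. Hence
$$\Phi_0'(0)=\frac{2\delta}{3(1+\delta)} .$$
Convergence is linear and not faster, with a factor of order $\delta$.

**The limit need not be locally best.** Divide a square into four triangles meeting at its center, and let $f^*$ be the hat function of the center, which is nondegenerate. Let $S_1$ and $S_2$ be the triangles at one corner. Let $g$ equal the hat function of that corner on $S_1$, its negative on $S_2$, and zero elsewhere.

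For $f=f^*+\delta g$, the fits on $P^*$ agree at the center and average to $f^*$ at every vertex. Thus $f^\infty=f^*$ for small $\delta>0$. However, $f-f^*$ has positive inner product with the hat function of the other corner of $S_1$. Raising the value at that corner reduces the $L^2$ error. A continuous example results from replacing $g$ by a smooth function with the same moments of degree at most one on each triangle. So the constant in (4) cannot in general be $1$.

## 6 Conclusion

Local convergence of `minvar` does not depend on the target being an exactly known, nondegenerate PL function. Regularization deals with redundant vertices, and sampling contributes an error of order $n^{-1/2}$. Near a nondegenerate PL function, the unregularized iteration has a convergence factor at most of the order of the distance to that function. Near a paraboloid it acts as a diffusion of the mesh, with a time scale of $N^2$ iterations.

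Several questions remain. Theorem 3 does not cover indefinite Hessians or general vector-valued second derivatives. Convergence from the uniform mesh is proved only in the plane, where Claim 5 controls the corners of the domain. Sliding boundary vertices and changes of the combinatorial structure are not treated.

## A Properties of Triangulations and Lattice Functions

### A.1 Perturbed triangulations

**Claim 1.** *For small $r_0$, every $P\in\mathcal B(r_0)$ triangulates $D$, its simplices have inradii bounded below, and $S_j^\circ\subset\operatorname{int}S_j(P)$. For $P,\tilde P\in\mathcal B(r_0)$ the following hold.*

*(i) The set $S_j(P)\setminus S_j(\tilde P)$ lies within distance $\|P-\tilde P\|$ of the facet hyperplanes of $S_j(\tilde P)$.*

*(ii) Let $\tilde g$ be PL on $\tilde P$, with slopes of norm at most $\Lambda_0$. If $x\in S_j(P)$ and $\tilde x\in S_j(\tilde P)$ have the same barycentric coordinates, then $|\tilde g(x)-\tilde g(\tilde x)|\le\Lambda_0\|P-\tilde P\|$. Hence, if $g$ is PL on $P$,*
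$$\|g-\tilde g\|_\infty\le\max_i|g(p_i)-\tilde g(\tilde p_i)|+\Lambda_0\|P-\tilde P\| .$$

*Proof.* Interpolate the displacements $p_i-p_i^*$ on $P^*$, and extend by zero outside $D$. The result $u$ is continuous and has Lipschitz constant at most $Cr_0\le1/2$. Thus $x\mapsto x+u(x)$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ that fixes the complement of $D$. It carries the triangulation $P^*$ to a triangulation $P$ of $D$. The assertions about inradii and $S_j^\circ$ follow by continuity.

We have $|x-\tilde x|\le\|P-\tilde P\|$. If $x\notin S_j(\tilde P)$, the segment from $\tilde x$ to $x$ meets a facet of $S_j(\tilde P)$, which proves (i). The segment lies in $D$, because convex combinations of $P$ and $\tilde P$ belong to $\mathcal B(r_0)$. Integrating the slope of $\tilde g$ along it proves (ii). ∎

**Claim 2.** *If $P\in\mathcal B(r_0)$ and $e(P)=0$, then $f^*=L_j^*$ on $S_j(P)$ for every $j$.*

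*Proof.* Let $P_t=P^*+t(P-P^*)$ for $0\le t\le1$. At each vertex of $P_t$ the adjacent pieces $L_j^*$ agree, so they define a function $g_t$ that is PL on $P_t$. For fixed $x$, the value $g_t(x)$ is continuous in $t$ by Claim 1. It lies in the finite set $\{L_j^*(x)\}_j$, so it is constant. Hence $g_1=g_0=f^*$. ∎

### A.2 Inequalities on the lattice

All constants in this subsection are independent of $N$.

**Claim 3.** *Let $s>\max(d,2)$ and $1/s+1/s'=1/2$. For $w\in X$,*
$$\|w\|_2+\|w\|_{s'}\le C\|\nabla w\|_2,\qquad\|w\|_\infty\le C\|\nabla w\|_s .$$
*The same bounds apply to each $\partial_Iw$. If $d=2$, then also $\|w\|_s\le C\|w\|_2^{2/s}\|\nabla w\|_2^{1-2/s}$.*

*Proof.* The PL interpolant of $w$ has mean zero on the fixed torus $V/\ell\Lambda$. Its $L^r$ norms and those of its gradient are equivalent to $\|w\|_r$ and $\|\nabla w\|_r$. Apply the Sobolev–Poincaré, Morrey and Gagliardo–Nirenberg inequalities to it. Each $\partial_Iw$ again belongs to $X$. ∎

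**Claim 4.** *Let $B_I=B_{I^c}$ be fixed symmetric positive definite matrices, and let $\mathcal Lw=\sum_IB_I\Delta_Iw$ on the whole lattice. Then $\mathcal L$ is invertible on $X$, and $\|\nabla^2w\|_r\le C_r\|\mathcal Lw\|_r$ for $1<r<\infty$.*

*Proof.* This is the standard discrete Calderón–Zygmund estimate. Rescale the lattice to $\Lambda$. The multiplier taking $\mathcal Lw$ to $\partial_I\partial_Jw$ is
$$-\tfrac12(e^{i\xi\cdot v_I}-1)(e^{i\xi\cdot v_J}-1)\Big(\sum_KB_K(1-\cos\xi\cdot v_K)\Big)^{-1}.$$
It is smooth on the dual torus away from the origin, and its derivatives of order $k\ge0$ are $O(|\xi|^{-k})$ near the origin.

Split it with a smooth cutoff. The part away from the origin has a summable kernel. The part near the origin is a multiplier of $L^r(\mathbb R^d)$ by Mikhlin's theorem [12, Chapter IV]. An $L^r(\mathbb R^d)$ multiplier supported in a fundamental cube periodizes to a multiplier of $\ell^r(\mathbb Z^d)$ [11, Proposition 2.1]. This proves the estimate for finitely supported $w$.

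For periodic $w$, apply that estimate to the restriction of $w$ to a large box, divide the $r$th powers by the volume, and let the box grow. The boundary terms disappear in the limit. The estimate shows that $\mathcal L$ is injective on the finite-dimensional space $X$, and hence invertible. ∎

The planar part of the last claim compares $\mathcal A$ with a Laplacian in $L^2$ and then interpolates. This method goes back to Cordes [3] and Campanato [2].

**Claim 5.** *There are $s>\max(d,2)$, depending only on $d$, and a linear map $\mathcal G:X_0\to X$ such that $\mathcal A\mathcal G\psi=\psi$ and $\|\nabla^2\mathcal G\psi\|_s\le C\|\psi\|_s$. If $d=2$, we may take $s<4$ and take $\mathcal G$ to be the inverse of $\mathcal A$ on $X_0$, and the estimate then also holds with exponent $2$.*

*Proof.* For $d\ne2$ take $s=d+2$. The set $Z$ embeds in the $(\ell N)^d$ lattice points of a period and occupies at most half of them. Extend $\psi|_Z$ by the constant on the remaining points that gives mean zero. This extension has norm at most $C\|\psi\|_s$. Solve on the whole lattice by Claim 4.

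Let $d=2$ and identify $V$ with $\mathbb C$. Write $\Delta_1,\Delta_2,\Delta_3$ for the second differences in the three edge directions, and let $\Delta_h$ be their sum. With suitable axes and $\zeta=e^{2\pi i/3}$, Lemma 3 gives
$$-40\,\mathcal Aw=3\Delta_hw+2\sum_{k=1}^3\zeta^k\,\overline{\Delta_kw}\quad\text{on }Z. \tag{24}$$

The symbols of the $\Delta_k$ are all nonpositive. By Parseval's identity, the sum of $\sum_k|\Delta_kw|^2$ over a period is at most that of $|\Delta_hw|^2$. For $w\in X_0$, both expressions are invariant under the reflection group, and $\Delta_hw$ is odd, so it vanishes on the mirrors. Hence
$$\sum_{x\in Z}\sum_k|\Delta_kw|^2\le\sum_{x\in Z}|\Delta_hw|^2 .$$
Complex numbers $z_1,z_2,z_3$ satisfy $|\sum_k\zeta^{-k}z_k|^2+|\sum_kz_k|^2\le3\sum_k|z_k|^2$. Consider the complex linear map on $X_0$ defined by
$$T:\ \Delta_hw\mapsto\Big(\sum_k\zeta^{-k}\Delta_kw\Big)\Big|_Z .$$
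The last two inequalities show that $T$ has norm at most $\sqrt2$ for $\|\cdot\|_2$. By Claim 4, its norm for $\|\cdot\|_4$ is bounded independently of $N$. Since $\sqrt2<1.45$, the Riesz–Thorin theorem gives $s\in(2,4)$, independent of $N$, for which the norm of $T$ is at most $1.45$.

For $r\in\{2,s\}$, (24) now gives $40\|\mathcal Aw\|_r\ge0.1\,\|\Delta_hw\|_r$. Claim 4 bounds $\|\nabla^2w\|_r$ by $C\|\Delta_hw\|_r$, which completes the proof. ∎
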